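# EXACT MINIMAX BOUNDS FOR DETERMINISTIC ERROR COMPENSATION WITH TIME-VARYING BOUNDED ERROR COMPRESSORS ON HIGH-DIMENSIONAL SMOOTH STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With step-size $\gamma$ and compression error at most $\epsilon$, error compensation brings gradient descent to within $\gamma\epsilon$ of the minimizer of a strongly convex quadratic. This paper determines the best possible guarantee for general smooth strongly convex functions, after any number $N$ of iterations, among deterministic schemes that observe derivatives of any order at the iterates only. The guarantee is $E_N+\gamma\epsilon$, where $E_N^2$ is the value of an explicit convex program of size $O(N)$. A Hessian-free accelerated scheme attains it in every dimension and with any number of workers. The matching lower bound requires dimension at least $2N+1$ and lets the compressor change between iterations. For a worst-case fixed compressor, the two bounds differ by at most $\gamma\epsilon$. Unless the initial point is already close to the minimizer, the guarantee tends to $\big(1+\frac{\kappa-1}{2\sqrt\kappa}\big)\gamma\epsilon$, where $\kappa$ is the condition number.

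***Index Terms***— Error compensation, quantization, strongly convex optimization, accelerated methods, minimax bounds.

## 1. INTRODUCTION

Distributed optimization methods compress their messages to save communication, and they lose accuracy as a result. Error compensation limits this loss by feeding past compression errors into later messages [2, 3]. Khirirat, Magnússon and Johansson [1] quantified the gain for compressors with error at most $\epsilon$. On strongly convex quadratics, their main result [1, Theorem 2] states that Hessian-based compensation gives

$$\|x_k-x^\star\|\le\rho^k\|x_0-x^\star\|+\gamma\epsilon,$$

where $\rho$ is the rate of uncompressed gradient descent.

Beyond quadratics, the known bounds are weaker. For smooth strongly convex functions, the same authors obtain the residual $(1+2\kappa)\gamma\epsilon$ with $\gamma=2/(\mu+L)$ [4, Theorem 5]. Analyses of classical error feedback [5, 6, 7] lead to the order $\sqrt\kappa\,\gamma\epsilon$. For example, [7, Theorem 2.2] implies the residual $\sqrt{12\kappa}\,\gamma\epsilon$ for an averaged iterate, at a non-accelerated rate. Tight analyses of particular algorithms exist for contractive compressors, which form a different class [8].

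Lin, Kostina and Hassibi [9] keep the residual $\gamma\epsilon$ by evaluating gradients on the uncompressed trajectory. This is not possible when gradients are measured at the broadcast iterate, as can happen in dual decomposition, or when several workers each know only their own error. We stay in the model of [1, 4, 7], where derivatives are taken at the iterates. To our knowledge, the best achievable accuracy in that model was not known.

This paper determines that accuracy for deterministic schemes. If $d\ge 2N+1$, $\|x_0-x^\star\|\le R$, and the compressor may vary with the iteration, then Theorems 2 and 4 give

$$\min_{\text{schemes}}\ \sup_{\text{functions, compressors}}\|x_N-x^\star\|=E_N+\gamma\epsilon,$$

with $E_N$ defined by program (8). The optimal scheme uses one gradient per iteration, and access to Hessians or higher derivatives cannot improve on it. For large $R$, the limiting residual is $\big(1+\frac{\kappa-1}{2\sqrt\kappa}\big)\gamma\epsilon$. For $\kappa\ge2$, we also find how many iterations are needed to approach this limit, up to absolute constants.

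Several ideas come from earlier work. Our potential function extends that of the information-theoretic exact method of Taylor and Drori [10]. Our hard instances extend those of Drori and Taylor [11], who settled the case $\epsilon=0$, and they use resisting oracles and local smoothing [12, 13]. Devolder, Glineur and Nesterov treat gradients at shifted points as an inexact oracle [14], and they trade speed against error accumulation through intermediate methods [15]. The switching rule in Theorem 3 follows their idea. The contributions here are the exact value for $\epsilon>0$, a scheme attaining it, and lower bounds that hold although all derivative information is exact.

### 1.1. Notations

The Euclidean norm is $\|\cdot\|$. For $0<\mu<L$, the class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. We write

$$\kappa=\frac L\mu,\qquad q=\frac1\kappa,\qquad D=\frac{\kappa-1}{2\sqrt\kappa}=\frac{1-q}{2\sqrt q},\qquad \bar\rho=\frac{\kappa-1}{\kappa+1}.$$

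Note that $\bar\rho^2=D^2/(1+D^2)$. Throughout, $N\ge1$ and $R>0$.

## 2. COMPRESSION

We study the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x),\qquad f\in\mathcal F_{\mu,L},\tag{1}$$

with solution $x^\star$, under the compressors of [1].

**Definition 1.** *A map $Q:\mathbb R^d\to\mathbb R^d$ is a* bounded error compressor *(BEC) with accuracy $\epsilon$ if $\|Q(\zeta)-\zeta\|\le\epsilon$ for all $\zeta$.*

Given a step-size $\gamma>0$ and BECs $Q_0,Q_1,\dots$ with accuracy $\epsilon$, the iterates follow

$$x_{k+1}=x_k-\gamma Q_k(\zeta_k).\tag{2}$$

**Definition 2.** *A* scheme *is a deterministic rule that selects $\zeta_k$ from $x_0,\dots,x_k$ and the germs of $f$ at these points, that is, its restrictions to arbitrarily small neighborhoods of them. The rule may depend on $\mu,L,\gamma,\epsilon,R$ and $N$.*

This covers direct compression, classical error feedback and Hessian-aided compensation. It also allows nonlinear rules with unlimited memory.

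We call $y_{k+1}=x_k-\gamma\zeta_k$ the *target* and set $y_0=x_0$. With $r=\gamma\epsilon$, the errors $e_k=x_k-y_k$ satisfy

$$\|e_k\|\le r_k,\qquad r_0=0,\qquad r_k=r\quad(k\ge1).\tag{3}$$

Thus $r$ is the resolution with which an iterate can be placed. Schemes are compared at the same $\gamma$ and $\epsilon$.

## 3. COMPRESSED GD

We first examine how the bound of [1] changes when the objective is not quadratic. The error-compensated compressed gradient descent (EC-CGD) of [1] is (2) with

$$\zeta_k=\nabla f(x_k)+Bm_k,\qquad m_{k+1}=\zeta_k-Q_k(\zeta_k),\qquad m_0=0.\tag{4}$$

**Theorem 1.** *Let $f(x)=\frac12x^TAx+h(x)$, where $h$ is convex with $\ell$-Lipschitz gradient and $\mu I\preceq A\preceq(L-\ell)I$. Let $B=I-\gamma A$, $\gamma\le2/(\mu+L)$ and $\rho=1-\gamma\mu$. Then EC-CGD satisfies*

$$\|x_k-x^\star\|\le\rho^k\|x_0-x^\star\|+(1+\ell/\mu)\,\gamma\epsilon.$$

*If $\gamma\le1/L$, the bound also holds with $\sqrt{\ell/(2\mu)}$ in place of $\ell/\mu$.*

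*Proof.* See Appendix A.

The case $\ell=0$ is [1, Theorem 2]. The case $A=\mu I$, $\ell=L-\mu$ covers all of $\mathcal F_{\mu,L}$. There, neither the rate nor the residual of Theorem 1 is the best possible, as the next section shows.

## 4. COMPRESSED ACCELERATED GRADIENT METHOD

Weights $b_0>0$ and $(a_k,\nu_k)_{0\le k<N}$ are called *admissible* if

$$0\le\nu_k\le\min\{a_k,\ b_k-b_0\},\qquad\text{where}\quad b_{k+1}=b_k+a_k-\nu_k.\tag{5}$$

Put $\omega_k=(1-q)a_k-\nu_k$. The error-compensated compressed accelerated gradient method (EC-CAG) starts from $z_0=w_0=x_0$ and computes

$$
\begin{aligned}
p_k&=x_k-\tfrac1L\nabla f(x_k),\qquad c_k=x_k-\tfrac1\mu\nabla f(x_k),\\
w_{k+1}&=w_k+\frac{a_k}{b_{k+1}-b_0}(p_k-w_k),\\
z_{k+1}&=z_k+\frac{(\omega_k+2qa_k)(c_k-z_k)+(1-q)a_k(x_k-y_k)}{2b_{k+1}}.
\end{aligned}\tag{6}
$$

It sends $\zeta_k=(x_k-y_{k+1})/\gamma$, with targets

$$y_k=z_k+\frac{\nu_k}{(1-q)a_k}(w_k-z_k)\quad(k<N),\qquad y_N=z_N.$$

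We read $0/0$ as $0$.

The connection with [1] is clearest when $\nu_k=0$. Then $z_{k+1}-z_k$ is a multiple of $\nabla f(x_k)-\frac{2\mu L}{\mu+L}e_k$, whereas the target of EC-CGD moves along $\nabla f(x_k)-Ae_k$. The harmonic mean of $\mu$ and $L$ takes the place of the Hessian.

**Lemma 1.** *For problem (1), any admissible weights and any BECs with accuracy $\epsilon$, EC-CAG satisfies*

$$b_N\|z_N-x^\star\|^2\le b_0\|x_0-x^\star\|^2+\sum_{k<N}\Lambda_k,$$

*where*

$$\Lambda_k=\sup_{s,\tau\ge0}\big\{-b_ks^2+|\omega_k|s\tau-qa_k\tau^2+(1-q)a_kr_k\tau\big\}.\tag{7}$$

*Proof.* See Appendix B.

The best weights come from a scalar program. Let $E_N^2$ be the supremum of $P_N$ over $s_k,\tau_k\ge0$ $(0\le k<N)$ and $P_1,\dots,P_N\in\mathbb R$, subject to

$$
\begin{aligned}
P_{k+1}&\le(1-q)(s_k+r_k)\tau_k-q\tau_k^2, &&0\le k<N, &&\text{(8a)}\\
s_k^2+s_k\tau_k&\le P_k, &&1\le k<N, &&\text{(8b)}\\
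s_k^2+P_{k+1}&\le P_k, &&1\le k<N, &&\text{(8c)}\\
P_N+\textstyle\sum_{k<N}s_k^2&\le R^2. && &&\text{(8d)}
\end{aligned}
$$

Appendix C rewrites (8) as a second-order cone program with $O(N)$ scalar variables.

**Theorem 2.** *There are admissible weights, depending only on $\kappa$, $R$, $\gamma\epsilon$ and $N$, with the following property. In every dimension, for every problem (1) with $\|x_0-x^\star\|\le R$ and all BECs with accuracy $\epsilon$, EC-CAG satisfies*

$$\|x_N-x^\star\|\le E_N+\gamma\epsilon.$$

*Proof.* See Appendix C.

These weights are obtained from the Lagrange multipliers of (8). There is also a closed-form choice that needs neither $R$ nor $\epsilon$. Fix a switching time $1\le K\le N$, let $b_0=1$, $a_0=4q$ and $\nu_0=0$, and for $k\ge1$ set

$$\nu_k=b_{\min\{k,K\}}-1,\qquad a_k=\nu_k+\sqrt{2q\nu_kb_k}.\tag{9}$$

**Theorem 3.** *For problem (1) and all BECs with accuracy $\epsilon$, EC-CAG with weights (9) satisfies*

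$$\|x_N-x^\star\|\le\gamma\epsilon+\left[\frac{\|x_0-x^\star\|^2}{\cosh^2\!\big(K/(3\sqrt\kappa)\big)}+\Big(1+\frac{8\kappa}{N-K+2\sqrt\kappa}\Big)D^2\gamma^2\epsilon^2\right]^{1/2}.$$

*Proof.* See Appendix D.

The first $K$ iterations reduce the initial error at an accelerated rate. The remaining iterations bring the residual down toward $(1+D)\gamma\epsilon$.

Theorems 2 and 3 hold unchanged for $n$ workers. Suppose that $f=\frac1n\sum_if^i\in\mathcal F_{\mu,L}$, with each $f^i$ differentiable. Worker $i$ runs (6) with $\nabla f^i(x_k)$ and its own vectors $z_k^i,w_k^i,y_k^i$. The master sets $x_{k+1}=x_k-\frac\gamma n\sum_iQ_k(\zeta_k^i)$. Since (6) is linear, the averages of the local vectors obey (6) for $f$, and the averaged target obeys (3). The proofs use only these two facts, so no similarity between the $f^i$ is needed.

## 5. TIGHTNESS OF THE BOUNDS

The next result shows that no scheme improves on Theorem 2 in high dimension.

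**Theorem 4.** *Let $d\ge2N+1$ and fix any scheme. Let $f$ range over the infinitely differentiable functions in $\mathcal F_{\mu,L}$ with $\|x_0-x^\star\|\le R$, and let all compressors be BECs with accuracy $\epsilon$. Then*

$$\sup_{f,\;Q_0,\dots,Q_{N-1}}\|x_N-x^\star\|\ge E_N+\gamma\epsilon.$$

*If the same compressor $Q$ is used in every iteration, then*

$$\sup_{f,\;Q}\|x_N-x^\star\|\ge\sqrt{E_N^2+\gamma^2\epsilon^2}.$$

*Proof.* See Appendix E.

The compressors used for the first bound are translations, which commute with averaging. Taking $f^i=f$ therefore gives the same bound for $n$ workers.

We now describe $E_N$ explicitly.

**Corollary 1.** *Let $r=\gamma\epsilon>0$.*

*(a) For every $N$, $\min\{\bar\rho R,Dr\}\le E_N\le\bar\rho R$. Moreover, $E_N\to\min\{\bar\rho R,Dr\}$ as $N\to\infty$.*

*(b) For every $N$,*

$$E_N\ge(1-\sqrt q)^NR\qquad\text{and}\qquad E_N^2\ge\min\Big\{\tfrac12\bar\rho^2R^2,\ \Big(1+\frac{D^2}N\Big)D^2r^2\Big\}.$$

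*(c) Let $\kappa\ge2$, $\delta>0$ and $E=\sqrt{1+\delta}\,Dr\le R/5$. The least $N$ with $E_N\le E$ is, up to absolute constant factors,*

$$\sqrt\kappa\,\ln(R/E)+\kappa/\delta.$$

*Proof.* See Appendix F.

For $R\ge Dr/\bar\rho$, the optimal dimension-free residual is thus exactly $(1+D)\gamma\epsilon$. For fixed $\delta$, part (c) replaces the $\kappa\ln(R/E)$ iterations of non-accelerated compensation by $\sqrt\kappa\ln(R/E)+\kappa$, and it shows that both terms are necessary.

Theorem 4 chooses the compressor after the scheme. The growth in $\sqrt\kappa$ persists, with the same leading constant, for a simple compressor that is known in advance.

**Proposition 1.** *Let $Q$ round the first coordinate to a nearest multiple of $2\epsilon>0$ and leave the other coordinates unchanged. Let $d\ge N+2$ and $R\ge\frac{\kappa+1}{2\sqrt\kappa}\gamma\epsilon$. Then every scheme using $Q$ satisfies*

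$$\sup_f\|x_N-x^\star\|\ge\frac{\kappa+1}{2\sqrt\kappa}\,\gamma\epsilon,$$

*with $f$ ranging as in Theorem 4.*

*Proof.* See Appendix E.

In particular, the residual $\gamma\epsilon$ of [1, Theorem 2] does not extend to $\mathcal F_{\mu,L}$ in this model, even with exact Hessians.

## 6. CONCLUSIONS

We determined the minimax error of deterministic error compensation on smooth strongly convex functions, in high dimension and with time-varying bounded error compressors. It is attained by a linear, Hessian-free scheme that also runs on many workers. For a worst-case fixed compressor, the value is known to within $\gamma\epsilon$. The lower bounds do not cover randomized schemes, low dimensions, or derivatives evaluated away from the iterates.

## APPENDIX

We use the following inequality [16, Theorem 2.1.5]. If $h$ is convex with $\ell$-Lipschitz gradient and $\ell>0$, then

$$h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\tfrac1{2\ell}\|\nabla h(x')-\nabla h(x)\|^2.\tag{10}$$

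### A. Proof of Theorem 1

By (4), $e_k=\gamma m_k$. Hence

$$y_{k+1}=By_k-\gamma\nabla h(x_k)=y_k-\gamma\nabla f(y_k)-\gamma\big(\nabla h(x_k)-\nabla h(y_k)\big).$$

The gradient step is Lipschitz with constant $\max\{|1-\gamma\mu|,|1-\gamma L|\}=\rho$. Therefore $\|y_{k+1}-x^\star\|\le\rho\|y_k-x^\star\|+\gamma\ell r$. Summing the geometric series and using (3) proves the first bound.

For the second bound we may assume $\ell>0$. Since $\gamma\le1/L$, we have $\gamma\ell I\preceq B\preceq\rho I$. Put $v=y_k-x^\star$ and $g=\nabla h(x_k)-\nabla h(x^\star)$, so that $y_{k+1}-x^\star=Bv-\gamma g$. Two applications of (10), together with (3), give $\langle g,v\rangle\ge\|g\|^2/\ell-r\|g\|$. Thus

$$
\begin{aligned}
\|y_{k+1}-x^\star\|^2&\le\rho\,(Bv-\gamma g)^TB^{-1}(Bv-\gamma g)\\
&\le\rho\big(\rho\|v\|^2-\gamma\|g\|^2/\ell+2\gamma r\|g\|\big)\le\rho^2\|v\|^2+\rho\gamma\ell r^2.
\end{aligned}
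$$

The claim follows because $\rho\gamma\ell/(1-\rho^2)\le\ell/(2\mu)$. ∎

### B. Proof of Lemma 1

The method commutes with translations, so assume $x^\star=0$. The function $h(x)=f(x)-f(0)-\frac\mu2\|x\|^2$ is convex, its gradient is $(L-\mu)$-Lipschitz, and $h(0)=0$, $\nabla h(0)=0$. We have

$$\nabla h(x_k)=-\mu c_k,\qquad x_k-\frac{\nabla h(x_k)}{L-\mu}=\frac{p_k}{1-q},\qquad p_k=(1-q)x_k+qc_k.$$

Define

$$\psi_k=\frac{1-q}\mu\Big(h(x_k)-\frac{\|\nabla h(x_k)\|^2}{2(L-\mu)}\Big).$$

Applying (10) to the pairs $(x,x')=(0,x_k)$, $(x_k,0)$ and $(x_k,x_j)$ gives, respectively,

$$\psi_k\ge0,\qquad\psi_k\le-\langle c_k,p_k\rangle,\qquad\psi_k\le\psi_j-\langle c_k,p_k-p_j\rangle.\tag{11}$$

Let $\bar\psi_0=0$, and let $\bar\psi_k$ follow the recursion of $w_k$ with $\psi_k$ in place of $p_k$. Then

$$(b_{k+1}-b_0)\bar\psi_{k+1}=(b_k-b_0)\bar\psi_k+a_k\psi_k-\nu_k\bar\psi_k.$$

If $b_k>b_0$, then $(w_k,\bar\psi_k)$ is a convex combination of the pairs $(p_j,\psi_j)$ with $j<k$. Otherwise $\nu_k=0$.

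Multiply the second inequality of (11) by $a_k-\nu_k\ge0$. Average the third over $j$, multiply it by $\nu_k$, and add. Since $(1-q)a_ky_k-\nu_kw_k=\omega_kz_k$, we obtain

$$
\begin{aligned}
a_k\psi_k-\nu_k\bar\psi_k&\le-\langle c_k,\ a_kp_k-\nu_kw_k\rangle\\
&=-\langle c_k,\ \omega_kz_k+qa_kc_k+(1-q)a_ke_k\rangle.
\end{aligned}\tag{12}
$$

Consider the quadratic function

$$\Psi(u)=b_k\|z_k-u\|^2+\big\langle c_k-u,\ \omega_k(z_k-u)+qa_k(c_k-u)+(1-q)a_ke_k\big\rangle.$$

Its leading coefficient is $b_k+\omega_k+qa_k=b_{k+1}$, and by (6) its minimizer is $z_{k+1}$. The Cauchy–Schwarz inequality, with $s=\|z_k-u\|$ and $\tau=\|c_k-u\|$, shows that $\Psi\ge-\Lambda_k$ everywhere. Hence

$$\Psi(0)\ge b_{k+1}\|z_{k+1}\|^2-\Lambda_k.$$

On the other hand, (12) states that $\Psi(0)+a_k\psi_k-\nu_k\bar\psi_k\le b_k\|z_k\|^2$. The potential $\Phi_k=b_k\|z_k\|^2+(b_k-b_0)\bar\psi_k$ therefore satisfies $\Phi_{k+1}\le\Phi_k+\Lambda_k$. Summing over $k$ and using $\bar\psi_N\ge0$ completes the proof. ∎

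### C. Proof of Theorem 2

*Convex form.* In (8), replace $(s_k^2,\tau_k^2,s_k\tau_k,\tau_k)$ by a point $(S_k,T_k,U_k,W_k)$ of the convex set

$$\{S,T,U,W\ge0:\ U^2\le ST,\ W^2\le T\}.$$

Constraints (8a)–(8d) become linear. Conversely, given such a point, put $\tau=\sqrt T$ and $s=U/\tau$, with $s=0$ if $T=0$. Then $s^2\le S$, $\tau^2=T$, $s\tau=U$ and $\tau\ge W$, so no constraint loses slack. The two programs therefore have the same value, which is at most $R^2$.

For small $\eta>0$, the point

$$s_k=\eta^{k+1},\qquad\tau_k=\tfrac12(\kappa-1)s_k,\qquad P_{k+1}=\tfrac12D^2s_k^2$$

satisfies (8a)–(8d) strictly. Taking convex combinations with this point in the convex form, we see that (8) has strictly feasible points with $P_N>0$ arbitrarily close to $E_N^2$.

*Multipliers.* A convex program with finite value and a point satisfying its inequality constraints strictly has nonnegative multipliers for which the supremum of the Lagrangian equals that value [17, Section 8.3]. Let $a_k,\nu_k,\sigma_k,b_0$ be the multipliers of (8a), (8b), (8c) and (8d), and put $\nu_0=\sigma_0=0$.

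Each $P_k$ is a free variable, so its coefficient in the Lagrangian vanishes. Set $b_k=b_0+\nu_k+\sigma_k$ for $k<N$ and $b_N=1$. The vanishing conditions then read $b_{k+1}=b_k+a_k-\nu_k$. The remaining terms of the Lagrangian give

$$b_0R^2+\sum_{k<N}\sup_{s,\tau\ge0}\big\{-b_ks^2+\omega_ks\tau-qa_k\tau^2+(1-q)a_kr_k\tau\big\}\le E_N^2.\tag{13}$$

If $b_k=0$ for some $k<N$, then $\nu_k=0$, finiteness of the supremum forces $a_k=0$, and so $b_{k+1}=0$. Since $b_N=1$, it follows that $b_0>0$.

Now replace each $\nu_k$ by $\min\{\nu_k,(1-q)a_k\}$ and recompute $b_1,\dots,b_N$. No $b_k$ decreases, and $\omega_k$ becomes $\max\{\omega_k,0\}$. When $\omega_k\le0$, the supremum in (13) is attained at $s=0$. Hence no supremum increases.

The new weights are admissible, have $b_N\ge1$, and satisfy $b_0R^2+\sum_k\Lambda_k\le E_N^2$. Lemma 1 gives $\|z_N-x^\star\|\le E_N$, and (3) gives $\|x_N-z_N\|\le r$. ∎

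### D. Proof of Theorem 3

The weights (9) are admissible. Since $r_0=0$ and $\omega_0^2\le4qa_0b_0$, we have $\Lambda_0=0$.

For $k\ge1$, put $\Delta_k=b_{k+1}-b_k=\sqrt{2q\nu_kb_k}$. Then $\Delta_k\ge\sqrt{2q}\,\nu_k$, so $qa_k\le2\Delta_k$ and $|\omega_k|=|\Delta_k-qa_k|\le\Delta_k$. Maximizing (7) first over $s$ and then over $\tau$ gives

$$\Lambda_k\le D^2r^2\frac{(\Delta_k+\nu_k)^2}{\Delta_k+\nu_k/2}\le D^2r^2(\Delta_k+2\nu_k).$$

By Lemma 1,

$$\|z_N-x^\star\|^2\le\frac{\|x_0-x^\star\|^2}{b_N}+D^2r^2\Big(1+\frac2{b_N}\sum_{k<N}\nu_k\Big).\tag{14}$$

*The second term.* Let $\bar\nu=b_K-1$ and $M=N-K$. Using $\nu_k\le\sqrt{\kappa/2}\,\Delta_k$ for $1\le k<K$, we get

$$\sum_{k<N}\nu_k\le\bar\nu\big(\sqrt{\kappa/2}+M\big).$$

For $k\ge K$, the bound $b_{k+1}\le(1+\sqrt2)b_k$ gives

$$\sqrt{b_{k+1}}-\sqrt{b_k}\ge\frac{\Delta_k}{2\sqrt{2b_k}}=\frac{\sqrt{q\bar\nu}}2.$$

Hence $b_N\ge\bar\nu(M+2\sqrt\kappa)^2/(4\kappa)$, and $\frac2{b_N}\sum_k\nu_k\le8\kappa/(M+2\sqrt\kappa)$.

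*The first term.* Let $\theta=\sqrt q/3$. We show by induction that $b_k\ge\cosh^2k\theta$ for $1\le k\le K$. This holds for $b_1=1+4q$. If it holds for some $k<K$, then

$$b_{k+1}=b_k+\sqrt{2qb_k(b_k-1)}\ge\cosh^2k\theta+\sqrt{q/2}\,\sinh2k\theta.$$

The ratio $\sinh((2k+1)\theta)/\sinh2k\theta$ decreases in $k$, so

$$\frac{\cosh^2(k+1)\theta-\cosh^2k\theta}{\sinh2k\theta}=\frac{\sinh\theta\,\sinh(2k+1)\theta}{\sinh2k\theta}\le\frac{\sinh3\theta}{2\cosh\theta}\le\frac{\sinh1}2\sqrt q\le\sqrt{q/2}.$$

This completes the induction. Insert $b_N\ge b_K\ge\cosh^2K\theta$ into (14) and use (3). ∎

### E. Proofs of Theorem 4 and Proposition 1

*Step 1: the functions.* Take $x_0=0$. Fix a strictly feasible point of (8) with $P_N>0$, and let $\chi>0$ be the smallest slack in (8a). Put $s_N=\sqrt{P_N}$, $\tau_N=0$ and $t_k=s_k+\tau_k$.

For orthonormal vectors $u_0,\dots,u_N$, to be chosen later, write $p^{(j)}=\langle u_j,p\rangle$ and define

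$$\hat c_k=\sum_{j<k}s_ju_j+t_ku_k,\qquad\hat x=\hat c_N,$$

$$\phi_k(p)=\langle\hat c_k,\hat x-p\rangle=\sum_{j<k}s_j(s_j-p^{(j)})+t_k(s_k-p^{(k)}),$$

$$f_k(x)=\min_p\Big\{\frac\mu{1-q}\Big(\frac12\|p\|^2+\max_{j\le k}\phi_j(p)\Big)+\frac L2\|x-p\|^2\Big\}.\tag{15}$$

The function $f_k$ involves only $u_0,\dots,u_k$. It is the Moreau envelope of an $m$-strongly convex function, with $m=\mu/(1-q)$. Such an envelope has an $L$-Lipschitz gradient, is strongly convex with modulus $mL/(m+L)=\mu$, and has the same minimizer as the original function. The minimizing $p$ is 1-Lipschitz in $x$.

All $\phi_j$ vanish at $\hat x$, and $\hat x$ minimizes $\frac12\|p\|^2+\phi_N(p)$. Thus $\hat x$ minimizes $f_N$. By (8d), $\|\hat x\|<R$.

*Step 2: later pieces are hidden.* Say that $x$ has *level* $k<N$ if $x^{(k)}\le-r_k$ and $x^{(j)}=0$ for all $j>k$. At such a point, the optimality condition in (15) for $f_k$ gives $p=(1-q)x+q\bar c$, with $\bar c$ in the convex hull of $\hat c_0,\dots,\hat c_k$. Hence $p^{(j)}=0$ for $j>k$, and

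$$s_k-p^{(k)}\ge s_k+(1-q)r_k-qt_k=(1-q)(s_k+r_k)-q\tau_k.$$

For $j>k$ we have

$$\phi_j(p)-\phi_k(p)=\Big(\sum_{k<i<j}s_i^2+t_js_j\Big)-\tau_k(s_k-p^{(k)}).$$

The bracket is at most $P_{k+1}$, by (8b), (8c) and $t_Ns_N=P_N$. The subtracted term is at least $P_{k+1}+\chi$, by (8a). So $\phi_j(p)\le\phi_k(p)-\chi$.

Choose $\xi>0$ with $2\xi\max_{i,j}\|\hat c_i-\hat c_j\|\le\chi$. This choice does not depend on the vectors $u_j$. If $x$ moves by at most $2\xi$, then so does $p$, and the pieces with $j>k$ still do not raise the maximum at $p$. Since $f_N\ge f_k$ everywhere, we conclude that $f_N=f_k$ within distance $2\xi$ of every point of level $k$.

Let $\tilde f_k$ be the convolution of $f_k$ with a fixed smooth probability density supported in the ball of radius $\xi$. Then $\tilde f_k\in\mathcal F_{\mu,L}\cap C^\infty$, and $\tilde f_N$ and $\tilde f_k$ have the same germ at every point of level $k$. Also $\|\nabla\tilde f_N(\hat x)\|\le L\xi$, so the minimizer $x^\star$ of $\tilde f_N$ lies within $\kappa\xi$ of $\hat x$. For small $\xi$, this gives $\|x^\star\|\le R$.

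*Step 3: varying compressors.* Choose $u_0$ arbitrarily. At time $k$, show the scheme the germ of $\tilde f_k$ at $x_k$. Once it has selected $\zeta_k$, choose a unit vector $u_{k+1}$ orthogonal to $u_0,\dots,u_k$ and $\zeta_0,\dots,\zeta_k$. This is possible because $d\ge2N+1$. Set $Q_k(\zeta)=\zeta+\epsilon u_{k+1}$. Then

$$x_k=-\gamma\sum_{j<k}\zeta_j-r\sum_{j=1}^ku_j,$$

so $x_k$ has level $k$ for each $k<N$. By Step 2, these iterates are exactly those of the scheme on $\tilde f_N$. Finally, $\hat x^{(N)}-x_N^{(N)}=s_N+r$, so

$$\|x_N-x^\star\|\ge\sqrt{P_N}+r-\kappa\xi.$$

Let $\xi\to0$ and then $P_N\to E_N^2$, as Appendix C permits. This proves the first bound.

*Step 4: one compressor.* Let $\zeta^{[1]},\zeta^{[2]},\dots$ be the distinct inputs in order of first use. When $\zeta^{[i]}$ first appears, choose a unit vector $u_i$ orthogonal to $u_0,\dots,u_{i-1}$ and $\zeta^{[1]},\dots,\zeta^{[i]}$, and set $Q(\zeta^{[i]})=\zeta^{[i]}+\epsilon u_i$. On inputs that are never used, let $Q$ be the identity.

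After $J$ distinct inputs, the iterate equals $-\sum_{i\le J}n_i(\gamma\zeta^{[i]}+ru_i)$ with integers $n_i\ge1$. If $J<N$, it has level $J$, and we show the germ of $\tilde f_J$.

If the run ends with $J=N$, we conclude as in Step 3. Otherwise, complete the orthonormal family with vectors orthogonal to all inputs. Then $\hat x-x_N$ has coordinate at least $r$ along $u_J$ and coordinate $s_N$ along $u_N$. In both cases $\|\hat x-x_N\|^2\ge P_N+r^2$, and the same limits prove the second bound. ∎

*Proof of Proposition 1.* Let $u$ be the first coordinate vector, and place the origin so that $x_0=ru$. The first coordinate of every iterate is then an odd multiple of $r$.

Put $t=(\kappa-1)r$ and fix $0<\sigma<Dr$. Run the scheme on the smoothed version of (15) with the two pieces $\pm\frac t2\langle u,p\rangle$. Afterwards choose a unit vector $u'$ orthogonal to $u,x_1,\dots,x_N$, and add the third piece $\sigma(\sigma-\langle u',p\rangle)$. As in Step 1, the three-piece function has minimizer $\sigma u'$ before smoothing.

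At any iterate, the minimizing $p$ for the two-piece function satisfies $\langle u',p\rangle=0$ and

$$|\langle u,p\rangle|\ge(1-q)r-qt/2=qt/2.$$

The larger of the first two pieces is therefore at least $qt^2/4=D^2r^2$, while the third equals $\sigma^2<D^2r^2$. This slack is known before the run. By the argument of Step 2, for small $\xi$ the scheme produces the same iterates on the smoothed three-piece function.

We have $\|x_0-\sigma u'\|^2=r^2+\sigma^2<R^2$ and $\|x_N-\sigma u'\|^2\ge r^2+\sigma^2$. Let $\xi\to0$ and $\sigma\to Dr$, and note that $\sqrt{1+D^2}=(\kappa+1)/(2\sqrt\kappa)$. ∎

### F. Proof of Corollary 1

We first describe a family of feasible points. Given $0\le P_1\le\bar\rho^2R^2$ and $s\ge0$, set

$$s_0=\sqrt{P_1}/D,\qquad\tau_0=\tfrac12(\kappa-1)s_0,\qquad s_k=s,\quad P_{k+1}=P_k-s^2\quad(k\ge1).$$

Then (8a) for $k=0$, (8c) and (8d) hold. The point is feasible provided that

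$$s\tau_k\le P_{k+1}\le(1-q)(s+r)\tau_k-q\tau_k^2,\qquad1\le k<N.\tag{16}$$

Write $t=(\kappa-1)r$, so that $(1-q)r=qt$ and $D^2r^2=qt^2/4$.

*(a)* The choice $s=0$, $\tau_k=t/2$, $P_1=\min\{\bar\rho^2R^2,D^2r^2\}$ satisfies (16) and gives the lower bound. Every feasible point has

$$P_N\le P_1\le D^2s_0^2\le D^2(R^2-P_N),$$

which gives $E_N\le\bar\rho R$. Comparing Theorems 3 and 4 shows that

$$E_N^2\le4e^{-2K/(3\sqrt\kappa)}R^2+\Big(1+\frac{8\kappa}{N-K+2\sqrt\kappa}\Big)D^2r^2.\tag{17}$$

Taking $K=\lceil N/2\rceil$ yields the limit.

*(b)* For the first bound, take $P_k=(1-\sqrt q)^{2k}R^2$, $s_k^2=\sqrt q\,P_k$ and $\tau_k=(\sqrt\kappa-1)s_k$ for $k\ge0$, similarly to [11]. Constraints (8a)–(8c) hold by substitution. Inequality (8c) also holds for $k=0$, so (8d) follows by summation.

For the second bound, let $G=(1+D^2/N)D^2r^2$. Decreasing $r$ only shrinks the feasible set, so it suffices to prove $E_N^2\ge G$ when $2G\le\bar\rho^2R^2$. There are two cases.

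- If $N\ge(\kappa-1)/2$, take $\tau_k=t/2$, $s=D^2r/N$ and $P_1=(1+2D^2/N)D^2r^2\le2G$. The right side of (16) equals $P_1$. Also $P_N\ge G\ge D^2r^2\ge s\tau_k$, so (16) holds.
- If $N<(\kappa-1)/2$, then $G\le t^2/(8N)+t^2/(16N)\le t^2/(4N)$. Take $P_1=2G$, $s=P_1/t$ and $\tau_k=P_{k+1}/s$. Then $Ns^2\le P_1/2$, so $P_N\ge G$. Since $s+\tau_k=P_k/s\le t$, the right side of (16) is at least $s\tau_k=P_{k+1}$.

*(c)* Suppose that $E_N\le E$. The first bound in (b) gives $N\ge(\sqrt\kappa-1)\ln(R/E)$. Since $\frac12\bar\rho^2R^2\ge R^2/18>E^2$, the second bound gives $N\ge D^2/\delta\ge\kappa/(16\delta)$.

Conversely, (17) gives $E_N\le E$ for

$$K=\Big\lceil\tfrac32\sqrt\kappa\,\ln\frac{8(1+1/\delta)R^2}{E^2}\Big\rceil,\qquad N=K+\lceil16\kappa/\delta\rceil.$$

This $N$ has the stated order, because $\ln(1+1/\delta)\le1/\delta$ and $R/E\ge5$. ∎
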